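# The limits of finite characterizations of smooth min-max games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case guarantees for first-order methods on smooth strongly-convex–strongly-concave games are derived from inequalities that relate a few iterates at a time, usually two. We ask what the best possible inequalities on $k$ points can certify. For every stable multistep method with one gradient evaluation per iteration, we determine the exact exponent of the condition number $\kappa$, both in the true complexity and in the complexity certifiable with $k$ points. The latter is of order $\kappa^{2k/(2k-1)}$ up to an explicit threshold for $k$, and has the true order beyond it. For example, the four-step Adams–Bashforth method has complexity $\Theta(\kappa)$, while all two-point inequalities together certify only $\Theta(\kappa^{4/3})$, and all three-point inequalities only $\Theta(\kappa^{6/5})$. For general methods the exponent can at most double, and for every $k$ there is a method for which it does.

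## 1 Introduction

We study first-order methods for the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}} f(x,y),$$

in which $f$ is $L$-smooth, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Methods are compared by the growth of their iteration complexity with $\kappa=L/\mu$.

Complexity bounds are usually found by combining inequalities between pairs of iterates. Performance estimation [3, 4], integral quadratic constraints [5, 7] and Lyapunov function search [6] automate this process. For smooth strongly convex minimization nothing is lost, because pairwise inequalities characterize the data that come from a function [4]. For Lipschitz monotone operators the defining pairwise inequalities do not suffice [8], and stronger descriptions of such classes are constructed in [9]. For games, exact conditions are available in the non-smooth and bilinearly coupled cases [2].

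Krivchenko, Gasnikov and Kovalev [1] recently added two pairwise constraints for general smooth games. These lowered the numerically certified complexity of alternating gradient descent-ascent (Alt-GDA) from about $\kappa^{1.34}$ to about $\kappa^{1.26}$; the bound proved in [10] is $\kappa^{3/2}$. For the simultaneous method (Sim-GDA) they gave no gain at large $\kappa$.

A certified exponent therefore depends on the constraints as well as on the method. Suppose the strengthening were carried to its end, so that every valid inequality on two points, or on $k$ points, were available. *Would the certified exponent then be the true one?* Failure of interpolation does not settle this. A spurious configuration need not be a trajectory of the method, and even a spurious trajectory may cost only a constant factor. We know of no earlier result showing that the strongest pairwise constraints can give a wrong exponent.

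In this paper we answer the question completely for stable multistep methods (Theorem 3). Each such method has an integer index $p\ge0$. Constraints on $k\le p+1$ points certify exactly the order $\kappa^{2k/(2k-1)}$. Constraints on $p+2$ points certify the true order, which we also determine. For general methods, we show that the largest possible loss is a doubling of the exponent, for every fixed $k$ (Theorems 4 and 5). Finally, we prove that the weaker constraint sets of [1] cannot certify an exponent below $4/3$ for Alt-GDA, in agreement with the measured $1.34$.

Our upper bounds use multipliers in the tradition of Zames–Falb and Nevanlinna–Odeh [17, 18]. Our lower bounds combine the spectral view of games [20] with Turán's lemma. The case $k=2$ is reminiscent of Dahlquist's theory [19], in which pairwise monotonicity proves unconditional stability only for methods of low order.

## 2 Preliminaries

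Write $z=(x,y)$, and let $g^z=(\nabla_xf,-\nabla_yf)$ be the operator of $f$. As in [1], for $0<\mu<L$ the class $\mathcal S_{\mu,L}$ consists of the differentiable functions satisfying

$$\langle g^z(z)-g^z(w),z-w\rangle\ge\mu\|z-w\|^2,\qquad \|g^z(z)-g^z(w)\|\le L\|z-w\| \tag{1}$$

for all $z,w$. The dimensions are finite but arbitrary.

For data points $(x_i,y_i,g_i^x,g_i^y,f_i)$ we use the notation

$$z_i=(x_i,y_i),\qquad g_i=(g_i^x,-g_i^y),\qquad \Gamma_{ij}=\langle g_i-g_j,z_i-z_j\rangle,$$

$$d_{ij}=f_i-f_j-\langle g_j^x,x_i-x_j\rangle-\langle g_i^y,y_i-y_j\rangle .$$

Note that $d_{ij}+d_{ji}=\Gamma_{ij}$. Data taken from a function in $\mathcal S_{\mu,L}$ satisfy the *reduced constraints*

$$\|g_i-g_j\|\le L\|z_i-z_j\|,\qquad d_{ij}\ge\tfrac\mu2\|z_i-z_j\|^2. \tag{2}$$

The full set of [1, Theorem 7] consists of (2) and two more pairwise inequalities.

**Definition 1.** Let $2\le k\le\infty$. A finite sequence of data points is *$k$-consistent* if each subsequence of at most $k$ points is interpolated by some function in $\mathcal S_{\mu,L}$. The function may depend on the subsequence.

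Thus $k$-consistency imposes every valid condition on $k$ points, quadratic or not, and $\infty$-consistency is interpolability.

**Definition 2.** A *method* is a linear, translation-invariant recursion with constant coefficients. Each iteration produces a fixed number of query points from earlier query points and their gradients, looking back at most $s$ iterations. Gradients enter multiplied by a step size $\eta>0$.

A *run* of length $T$ consists of data at the query points of iterations $0,\dots,T$, obeying the recursion from iteration $s$ on, together with a data point $*$ with $g_*=0$. We denote by $\delta_t$ the largest distance from $z_*$ to a query point of iteration $t$.

**Definition 3.** Let $w_k(T)$ be the supremum of $\delta_T$ over all $k$-consistent runs with $\delta_0,\dots,\delta_{s-1}\le1$. Put

$$\rho_k=\limsup_{T\to\infty}w_k(T)^{1/T},\qquad N_k(\kappa)=\inf_{\eta:\ \rho_k<1}\frac{-1}{\log\rho_k}.$$

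Define $\rho_{\rm red}$ and $N_{\rm red}$ in the same way, with (2) in place of $k$-consistency.

The true worst-case complexity is $N_\infty$, and

$$N_\infty\le\dots\le N_3\le N_2\le N_{\rm red}.$$

Consider a dimension-free convergence proof, valid for arbitrary starting points, in which each inequality on $f$ involves at most $k$ of the query points and $z_*$. Such a proof applies to every $k$-consistent run. It therefore cannot certify a complexity below $N_k$, whatever Lyapunov function or horizon it uses.

Replacing $f$ by $\eta f$ and translating, we assume in the proofs that $\eta=1$ and $z_*=0$. The class parameters become

$$m=\eta\mu,\qquad \ell=\eta L=\kappa m .$$

We write $\rho_k(m,\ell)$, which is nonincreasing in $m$ and nondecreasing in $\ell$. Positive constants $c,C$ depend only on the coefficients of the method and on $k$, and may change from line to line. The symbol $\asymp$ means equality up to such constants for large $\kappa$.

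**Definition 4.** Let $q$ be the backward shift, $qz_t=z_{t-1}$. A *(stable) multistep method* is a recursion

$$\alpha(q)z_t=-\eta\,\beta(q)g_t,\qquad t\ge s, \tag{3}$$

where $\alpha,\beta$ are real polynomials of degree at most $s$ with $\alpha(0)=1$ and $\beta(0)=0$. We require that $\alpha(q)=(1-q)\tilde\alpha(q)$, that $\tilde\alpha$ has no zeros in the closed unit disc, and that $\beta(1)=\tilde\alpha(1)$.

The last condition fixes the scale of $\eta$. The class contains Sim-GDA, the optimistic gradient method (OGDA), momentum methods with a fixed parameter in $(-1,1)$, and the Adams–Bashforth methods. Set

$$B(q)=\frac{\beta(q)}{\tilde\alpha(q)},\qquad G(q)=\frac{B(q)}{1-q}=\frac1{1-q}+E(q).$$

The functions $B$ and $E$ are analytic near the closed unit disc, with $B(1)=1$ and $E(0)=-1$. Hence

$$R(\omega):=\operatorname{Re}G(e^{\mathrm i\omega})=\tfrac12+\operatorname{Re}E(e^{\mathrm i\omega})$$

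extends to an even, real-analytic function with mean value $-1/2$. In particular, $R$ is negative on some closed interval $J\subset(0,\pi)$ of positive length, and

$$R(\omega)=\gamma\,\omega^{2p}+O(\omega^{2p+2}),\qquad\gamma\ne0, \tag{4}$$

for a unique integer $p\ge0$. We call $p$ the *index* of the method. The method damps slow rotations if $\gamma>0$ and amplifies them if $\gamma<0$.

## 3 Auxiliary results

### 3.1 A constraint on many points

The first step in the next proof is the transportation formula for monotone operators [11]. The second is the usual passage from weak to strong approximate solutions; see [12].

**Lemma 1.** Let $g_i=g^z(z_i)$, where $g^z$ is monotone and $L$-Lipschitz. If $\sum_ia_i=0$, then

$$\Big\|\sum_ia_ig_i\Big\|^2\le2L^2\Big\|\sum_ia_iz_i\Big\|^2+16L\sum_{i<j}\max(a_ia_j,0)\,\Gamma_{ij}. \tag{5}$$

*Proof.* For a probability vector $\pi$ put

$$\bar z=\sum_i\pi_iz_i,\qquad \bar g=\sum_i\pi_ig_i,\qquad \Gamma_\pi=\sum_{i<j}\pi_i\pi_j\Gamma_{ij}.$$

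For every $w$, monotonicity gives

$$0\le\sum_i\pi_i\langle g_i-g^z(w),z_i-w\rangle=\Gamma_\pi+\langle\bar g-g^z(w),\bar z-w\rangle .$$

Take $v=\bar g-g^z(\bar z)$ and $w=\bar z+v/(2L)$. Then $\langle\bar g-g^z(w),v\rangle\ge\|v\|^2/2$, so $\|v\|^2\le4L\Gamma_\pi$.

After scaling, a nonzero $a$ equals $\pi-\pi'$ for two probability vectors with disjoint supports. The triangle inequality gives

$$\Big\|\sum a_ig_i\Big\|\le L\Big\|\sum a_iz_i\Big\|+2\sqrt{L\Gamma_\pi}+2\sqrt{L\Gamma_{\pi'}} .$$

Squaring yields (5). ∎

Consequently, a $k$-consistent sequence satisfies (5) whenever $a$ has at most $k$ nonzero entries.

### 3.2 Interpolation by quadratic games

To turn an operator into a game we use antisymmetric saddle functions, as in Krauss [13]. They vanish on the diagonal, so different interpolants agree on the function values.

**Lemma 2.** Let $u_i,v_i$ be finitely many vectors in a Euclidean space, and let $0<m\le\ell$. Suppose that every real vector $a$ with at most $k$ nonzero entries satisfies

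$$\Big\langle\sum a_iv_i,\sum a_iu_i\Big\rangle\ge m\Big\|\sum a_iu_i\Big\|^2,\qquad\Big\|\sum a_iv_i\Big\|\le\ell\,\Big\|\sum a_iu_i\Big\|. \tag{6}$$

Put $z_i=(u_i,u_i)$, $g_i=(v_i,v_i)$ and $f_i=0$. Then any $k$ of these data points, together with $z_*=g_*=0$, $f_*=0$, are interpolated by a quadratic function in $\mathcal S_{m,3\ell}$.

*Proof.* Let $V$ be the span of the chosen $u_i$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. By (6), there is a linear map $M_0$ that vanishes on $V^\perp$, sends each chosen $u_i$ to $v_i$, and has norm at most $\ell$. Set

$$M=M_0-M_0^\top\Pi+m\Pi .$$

Then $M=M_0$ on $V$ and $\|M\|\le3\ell$. For every $u$,

$$\langle Mu,u\rangle=\langle M_0(u-\Pi u),u-\Pi u\rangle+m\|\Pi u\|^2\ge m\|u\|^2 .$$

Let $M_s$ and $M_a$ be the symmetric and antisymmetric parts of $M$, and define

$$f(x,y)=\tfrac12\langle x,M_sx\rangle+\langle x,M_ay\rangle-\tfrac12\langle y,M_sy\rangle .$$

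Its operator maps $(u,u)$ to $(Mu,Mu)$ and $(u,-u)$ to $(M^\top u,-M^\top u)$. These two subspaces are orthogonal complements, so $f\in\mathcal S_{m,3\ell}$. Finally, $f(u,u)=0$. ∎

### 3.3 Two known theorems

**Theorem 1** (Turán–Nazarov [14]). There is an absolute constant $C_0$ with the following property. Let $\varphi(\omega)=\sum_{j=1}^ka_je^{\mathrm i\nu_j\omega}$ with real $\nu_j$. If $I$ is an interval and $I'\subset I$ has positive measure, then

$$\sup_I|\varphi|\le\big(C_0|I|/|I'|\big)^{k-1}\sup_{I'}|\varphi| .$$

On any interval, $|\varphi|^2$ is at most twice its average on a subset of at least half the measure. Therefore every interval $I\subset[0,\pi]$ satisfies

$$\sup_{[0,\pi]}|\varphi|^2\le\frac{C}{|I|^{2k-2}}\cdot\frac1{|I|}\int_I|\varphi|^2, \tag{7}$$

with $C$ depending only on $k$.

**Theorem 2** (Wells [15]; see also [16]). Finitely many triples $(z_i,v_i,\phi_i)$ are interpolated by a function with $\Lambda$-Lipschitz gradient if and only if, for all $i,j$,

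$$\phi_i-\phi_j-\tfrac12\langle v_i+v_j,z_i-z_j\rangle\ge\tfrac1{4\Lambda}\|v_i-v_j\|^2-\tfrac\Lambda4\|z_i-z_j\|^2 .$$

### 3.4 From runs to complexity bounds

**Lemma 3.** Let $m\le1\le C_1$. Suppose that every $k$-consistent run with $\delta_0,\dots,\delta_{s-1}\le1$ satisfies

$$\max_t\delta_t\le C_1,\qquad m\sum_t\delta_t^2\le C_1 .$$

Then $\rho_k(m,\ell)\le e^{-cm}$, where $c>0$ depends only on $C_1$ and $s$.

*Proof.* Among the first $\lceil4C_1^3/m\rceil$ disjoint blocks of $s$ iterations, one has $\delta_t\le1/(2C_1)$ throughout. The part of the run starting at this block is again a run. Multiplying points and gradients by a scalar, and values by its square, preserves $k$-consistency. Hence $\delta_t\le1/2$ for all $t\ge T_0:=s\lceil4C_1^3/m\rceil$. Repeating the argument gives $\rho_k\le2^{-1/T_0}$. ∎

We use two elementary properties that a method may have:

$$\rho_\infty(m,\ell)\ge1-2m\ \text{ for small }m,\qquad \rho_\infty(m,\ell)\ge1\ \text{ for large }\ell. \tag{8}$$

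Every multistep method has them. Indeed, take $f=\frac\lambda2(x^2-y^2)$ with $\lambda\in\{m,\ell\}$, and identify the plane with $\mathbb C$. Then $z_t=\zeta^t$ is a run whenever $\zeta$ is a root of the monic polynomial $\zeta^s(\alpha+\lambda\beta)(1/\zeta)$. For small $\lambda$, one root is $1-\lambda+O(\lambda^2)$. As $\lambda\to\infty$, some coefficient tends to infinity, and so does the largest modulus of a root. The same function shows that Alt-GDA satisfies (8), with $\zeta=1-\lambda$.

**Lemma 4.** If a method satisfies (8), then $N_\infty\ge c\kappa$. If in addition $\nu>1$ and $\rho_k(c_1\varepsilon^\nu,C_1\varepsilon)\ge1$ for all small $\varepsilon>0$, then

$$N_k\ge c\,\kappa^{\nu/(\nu-1)}$$

for large $\kappa$. The same holds for $\rho_{\rm red}$ and $N_{\rm red}$.

*Proof.* Suppose $\rho_k(m,\kappa m)<1$. By (8), $\kappa m\le C$. Thus $m$ is small for large $\kappa$, and (8) gives $-1/\log\rho_k\ge1/(4m)$. This proves the first claim.

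For the second, define $\varepsilon$ by $m=c_1\varepsilon^\nu$. Monotonicity in $\ell$ forces $\kappa m<C_1\varepsilon$, that is, $m\le C\kappa^{-\nu/(\nu-1)}$. ∎

## 4 The complexity certified by constraints on $k$ points

### 4.1 Multistep methods

We first construct a run that never approaches $z_*$. It is the sum of a slow rotation and a small fast oscillation. The oscillation supplies strong monotonicity, but it comes from an operator whose Lipschitz constant is far too large. The rotation hides this violation from any $k$ points.

**Lemma 5.** For a multistep method and all small $\varepsilon>0$:

1. if $\gamma<0$, then $\rho_\infty\big(\tfrac12|\gamma|\varepsilon^{2p+2},\,2\varepsilon\big)\ge1$;
2. if $2\le k\le p+1$, then $\rho_k(\varepsilon^{2k},C\varepsilon)\ge1$.

*Proof.* The function

$$\lambda(\omega)=-\frac{1-e^{\mathrm i\omega}}{B(e^{\mathrm i\omega})}$$

is well defined near $0$ and on $J$. The sequences $u_t=e^{-\mathrm i\omega t}$ and $v_t=\lambda(\omega)u_t$ satisfy $\alpha(q)u_t=-\beta(q)v_t$.

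Since $\lambda=-1/G$, we have $\operatorname{Re}\lambda=-R|\lambda|^2$. Hence, as $\omega\downarrow0$,

$$|\lambda|=(1+o(1))\,\omega,\qquad\operatorname{Re}\lambda=-(\gamma+o(1))\,\omega^{2p+2}. \tag{9}$$

On $J$ we have $\operatorname{Re}\lambda\ge c$ and $|\lambda|\le C$.

For the first claim take $\omega=\varepsilon$. Multiplication by $\lambda$ is the operator of the planar game

$$f(x,y)=\tfrac12(\operatorname{Re}\lambda)(x^2-y^2)-(\operatorname{Im}\lambda)\,xy .$$

By (9), this game is in the required class, and $u_t$ is a run on it with constant norm.

For the second claim, let $\sigma_0$ and $\sigma_1$ be the uniform probability measures on $[0,\varepsilon]$ and on $J$. Put

$$\sigma=\sigma_0+K\varepsilon^{2k}\sigma_1,$$

where $K$ is a constant chosen below. Regard $u_t$ and $v_t$ as functions of $\omega$ in $L^2(\sigma;\mathbb C)$, with the real inner product $\operatorname{Re}\int u\bar v\,d\sigma$. For $0\le t\le T$ they span a finite-dimensional space.

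Let $\varphi=\sum_ta_tu_t$ have at most $k$ nonzero real coefficients, so that $\sum_ta_tv_t=\lambda\varphi$. Put $A_j=\int|\varphi|^2d\sigma_j$. Applying (7) to $J$ and to $[0,\varepsilon]$ gives

$$A_0\le CA_1,\qquad A_1\le C\varepsilon^{2-2k}A_0. \tag{10}$$

Since $k\le p+1$, (9) gives $\operatorname{Re}\lambda\ge-C\varepsilon^{2k}$ on $[0,\varepsilon]$. By the first inequality in (10), we can fix $K$ so large that

$$\langle\lambda\varphi,\varphi\rangle\ge\varepsilon^{2k}(cKA_1-CA_0)\ge\varepsilon^{2k}(A_0+A_1).$$

The right side is at least $\varepsilon^{2k}\|\varphi\|^2$ once $K\varepsilon^{2k}\le1$. By the second inequality in (10),

$$\|\lambda\varphi\|^2\le4\varepsilon^2A_0+CK\varepsilon^{2k}A_1\le C\varepsilon^2A_0\le C\varepsilon^2\|\varphi\|^2 .$$

Thus (6) holds with $m=\varepsilon^{2k}$ and $\ell=C\varepsilon$. For every $T$, Lemma 2 produces a $k$-consistent run of length $T$ in which $\delta_t$ is a positive constant. ∎

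The matching upper bounds come from applying (5) to finite differences of consecutive iterates.

**Lemma 6.** Consider a multistep method, $k\ge2$, and an integer $1\le n\le k$. There is $c_0>0$ such that $\rho_k(m,\ell)\le e^{-cm}$ in each of the following cases:

- **(A)** $n\le p+1$ and $\ell\le c_0\kappa^{-1/(2n-1)}$;
- **(B)** $n=p+2$, $\gamma>0$ and $\ell\le c_0$.

*Proof.* Assume $\ell\le1$. Take a $k$-consistent run of length $T\ge s$ with $\|z_t\|\le1$ for $t<s$. Put

$$\bar\delta=\max_{0\le t\le T}\|z_t\|,\qquad b=1+\ell^2\bar\delta^2,\qquad S=\sum_{t=0}^Tg_t,$$

$$D=\sum_{t=0}^T\langle g_t,z_t\rangle+\sum_{j=1}^{n-1}\sum_{t=j}^T\Gamma_{t,t-j}.$$

All terms of $D$ are nonnegative, and $D\ge m\sum_{t=0}^T\|z_t\|^2$. The constants below do not depend on $T$ or $c_0$.

*Step 1: extension to all times.* Set $g_t=0$ for $t\notin[0,T]$. A power series in $q$ acts on $g$ by convolution with its coefficients.

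The sequence $h_t=z_t+G(q)g_t$ satisfies $\alpha(q)h_t=0$ for $s\le t\le T$, and its first $s$ values are bounded by $C$. Continue it by this recursion. By the condition on $\tilde\alpha$, it converges geometrically to a limit $h_\infty$ with $\|h_\infty\|\le C$.

Put $\tau_t=h_t-h_\infty$ for $t\ge0$ and $\tau_t=0$ for $t<0$. We can then extend $z_t$ to all $t\in\mathbb Z$ by

$$z_t=h_\infty+\tau_t-\sum_{u\le t}g_u-E(q)g_t,\qquad\text{where }\ \sum_t\|\tau_t\|\le C. \tag{11}$$

With $\Delta=1-q$, this gives $\Delta z_t=\Delta\tau_t-B(q)g_t$. The coefficients of $B$ and $E$ are summable, and $\|g_t\|\le\ell\bar\delta$. Hence, for all $t$,

$$\|g_t\|^2+\|\Delta z_t\|^2\le Cb,\qquad\|z_T\|^2\le2\|S\|^2+Cb. \tag{12}$$

*Step 2: the energy balance.* Let $\hat g(\omega)=\sum_tg_te^{\mathrm i\omega t}$, and let $\int$ denote the average over $[-\pi,\pi]$. We have

$$\sum_t\Big\langle g_t,\sum_{u\le t}g_u\Big\rangle=\tfrac12\|S\|^2+\tfrac12\sum_t\|g_t\|^2 .$$

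Together with (11) and Parseval's identity, this yields

$$\sum_{t\in\mathbb Z}\langle g_t,z_t\rangle=\langle S,h_\infty\rangle-\tfrac12\|S\|^2-\int R\,\|\hat g\|^2+O(b).$$

For $1\le j\le n-1$, the function $(1-q^j)G(q)$ is analytic near the closed unit disc. In the same way,

$$\sum_{t\in\mathbb Z}\langle g_t-g_{t-j},z_t-z_{t-j}\rangle=-\int R\,|1-e^{\mathrm ij\omega}|^2\|\hat g\|^2+O(b).$$

In the last sum, at most $2j$ terms with $t\notin[j,T]$ are nonzero, and each is $O(b)$ by (12). Adding these identities gives

$$D+\tfrac14\|S\|^2\le-\int\Psi\|\hat g\|^2+Cb,\qquad \Psi=R\cdot\Big(1+\sum_{j=1}^{n-1}|1-e^{\mathrm ij\omega}|^2\Big). \tag{13}$$

*Step 3: differences of the gradients.* Put

$$X_j=\sum_{t\in\mathbb Z}\|\Delta^jg_t\|^2=\int|1-e^{\mathrm i\omega}|^{2j}\|\hat g\|^2 .$$

Then $X_0\le\ell^2\sum_{t=0}^T\|z_t\|^2\le\ell\kappa D$.

Let $1\le j\le n-1$. For $j\le t\le T$, apply (5) to the $j+1\le k$ points $z_{t-j},\dots,z_t$, with the coefficients of $\Delta^j$. The other values of $t$ contribute $O(b)$ to $X_j$. Moreover, $\Delta^jz=\Delta^j\tau-B(q)\Delta^{j-1}g$, so $\sum_t\|\Delta^jz_t\|^2\le C+CX_{j-1}$. Summing over $t$, we obtain

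$$X_j\le C\ell^2X_{j-1}+C\ell D+Cb. \tag{14}$$

*Step 4: the two cases.* In case (A), (4) gives $|\Psi|\le C|1-e^{\mathrm i\omega}|^{2n-2}$. Iterating (14), we find

$$-\int\Psi\|\hat g\|^2\le CX_{n-1}\le C(\ell^{2n-1}\kappa+\ell)D+Cb .$$

In case (B), the function $\Psi/|1-e^{\mathrm i\omega}|^{2p}$ is smooth and even on $[-\pi,\pi]$, and equals $\gamma$ at $0$. It is therefore at least $\gamma-C|1-e^{\mathrm i\omega}|^2$. By (14) with $j=p+1$,

$$-\int\Psi\|\hat g\|^2\le-\gamma X_p+CX_{p+1}\le(C\ell^2-\gamma)X_p+C\ell D+Cb .$$

For small $c_0$, both bounds are at most $D/2+Cb$. Then (12) and (13) give

$$D+\|z_T\|^2\le C(1+\ell^2\bar\delta^2).$$

This estimate applies to every initial segment of the run, so $\bar\delta^2\le C(1+\ell^2\bar\delta^2)$. Decreasing $c_0$ if necessary, we obtain $\bar\delta\le C$, and then $m\sum_{t=0}^T\|z_t\|^2\le D\le C$. Lemma 3 completes the proof. ∎

**Theorem 3.** Consider a multistep method with index $p$ and leading coefficient $\gamma$ as in (4). Its true complexity is

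$$N_\infty(\kappa)\asymp\begin{cases}\kappa,&\gamma>0,\\ \kappa^{(2p+2)/(2p+1)},&\gamma<0.\end{cases}$$

The complexity certified by all constraints on $k\ge2$ points is

$$N_k(\kappa)\asymp\begin{cases}\kappa^{2k/(2k-1)},&k\le p+1,\\ N_\infty(\kappa),&k\ge p+2.\end{cases}$$

*Proof.* The lower bounds follow from Lemmas 4 and 5 and from $N_k\ge N_\infty$.

For the upper bounds, take the largest $\ell$ allowed in Lemma 6. This gives $N_k\le C/m=C\kappa/\ell$. Case (A) with $n=\min(k,p+1)$ yields $N_k\le C\kappa^{2n/(2n-1)}$. If $\gamma>0$ and $k\ge p+2$, case (B) yields $N_k\le C\kappa$. ∎

The proof shows three further facts.

- The true exponent is attained on quadratic games with scalar players.
- For $k=2$, the upper bound uses only (1). Hence no additional pairwise constraint, including those of [1], changes the best certifiable exponent of a multistep method.
- The upper bounds never use function values. The theorem therefore also holds for equations with a general strongly monotone Lipschitz operator.

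### 4.2 General methods

We now allow several queries per iteration and different updates for the two players. The next proof uses a quadratic shift like the one in [1, Theorem 5].

**Theorem 4.** For every method and every $k\ge2$,

$$N_\infty(\kappa)\le N_k(\kappa)\le N_{\rm red}(\kappa)\le N_\infty(4\kappa^2+1).$$

*Proof.* Only the last inequality needs proof. Take data satisfying (2), and put $\Lambda=L^2/\mu$. Subtract from them the values and gradients of

$$\tfrac12\big(\Lambda+\tfrac\mu2\big)\big(\|x\|^2-\|y\|^2\big).$$

Let $w=g_i-g_j-\frac\mu2(z_i-z_j)$. For the shifted data, the condition of Theorem 2 reads

$$d_{ij}-\tfrac12\Gamma_{ij}\ge\tfrac1{4\Lambda}\|w\|^2-\tfrac12\Gamma_{ij}+\tfrac\mu4\|z_i-z_j\|^2 .$$

By (2), $\Gamma_{ij}\ge\mu\|z_i-z_j\|^2$, and so $\|w\|\le\|g_i-g_j\|\le L\|z_i-z_j\|$. The condition now follows from the second inequality in (2).

Interpolate the shifted data and add the quadratic back. The resulting operator is $(\Lambda+\mu/2)\,\mathrm{Id}$ plus a $\Lambda$-Lipschitz map. The original data therefore come from a function in $\mathcal S_{\mu/2,\,2\Lambda+\mu/2}$. This class has condition number $4\kappa^2+1$. ∎

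Thus a certified exponent is at most twice the true one. No fixed number of points improves this factor.

**Theorem 5.** For every finite $k\ge2$ there is a method with $O(k^2)$ queries per iteration such that

$$N_\infty(\kappa)\asymp\kappa,\qquad N_k(\kappa)\asymp\kappa^2 .$$

*Proof.* Choose the least $r$ with $2^r\ge2k$, and put $n=4^r$. The Hadamard matrix

$$H=\big(\tfrac12\mathbf 1_4\mathbf 1_4^\top-I_4\big)^{\otimes r}$$

is symmetric and orthogonal, has entries $\pm2^{-r}$, and fixes $\mathbf 1$. Let $P=(I+H)/2$ and $Q=(I-H)/2$.

The method queries the $n$ rows of a matrix $Z_t$. With $F_t$ denoting the matrix of operator values, it sets

$$Z_{t+1}=P(Z_t-2\eta F_t+\eta F_{t-1})+\eta QF_t,\qquad t\ge1. \tag{15}$$

When all rows are equal, this is OGDA. Hence (8) holds, and $N_\infty\ge c\kappa$.

*The true complexity.* Use the inner product

$$\langle U,V\rangle=\operatorname{tr}\,U^\top\big((n+1)I-\mathbf 1\mathbf 1^\top\big)V .$$

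The matrices $P$ and $Q$ commute with the weight, so they remain orthogonal projections. Take an interpolable run with $\delta_0,\delta_1\le1$, and assume $\ell\le1$.

The quantity $D_t=\langle F_t,Z_t\rangle$ equals $\sum_i\langle g_i,z_i\rangle+\sum_{i<j}\Gamma_{ij}$, summed over the queries of iteration $t$. In particular, $D_t\ge m\delta_t^2$. The rows of $Q$ sum to zero, and $QZ_t=QF_{t-1}$ for $t\ge2$. Applying (5) to each row of $Q$ gives

$$\|QF_t\|^2\le C\ell^2\|QF_{t-1}\|^2+C\ell D_t. \tag{16}$$

The sequence $U_t=P(Z_t+F_{t-1})$ satisfies $U_{t+1}=U_t-PF_t$. Therefore, for $t\ge2$,

$$\|U_{t+1}\|^2-\|U_t\|^2=-2D_t-\|PF_{t-1}\|^2+2\langle QF_t,QF_{t-1}\rangle+\|P(F_t-F_{t-1})\|^2 .$$

For $t\ge3$, (15) expresses $Z_t-Z_{t-1}$ linearly through $F_{t-1}$ and $F_{t-2}$. So the last term is at most $C\ell^2(\|F_{t-1}\|^2+\|F_{t-2}\|^2)$.

Put

$$D=\sum_{t\le T}D_t,\qquad\Sigma_P=\sum_{t<T}\|PF_t\|^2,\qquad\Sigma_Q=\sum_{t\le T}\|QF_t\|^2 .$$

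For small $\ell$, summing (16) and the energy identity yields

$$\Sigma_Q\le C+C\ell D,\qquad\|U_{T+1}\|^2+2D+\Sigma_P\le C+C\Sigma_Q+C\ell^2\Sigma_P .$$

If $\ell$ is a small enough constant, all these quantities are bounded uniformly in $T$. So is $Z_t=U_t-PF_{t-1}+QF_{t-1}$. Lemma 3 gives $N_\infty\le C\kappa$, and Theorem 4 then gives $N_k\le C\kappa^2$.

*The certified complexity.* Let $0<\varepsilon\le1$, and let $e_1,\dots,e_n$ be the standard basis. Put

$$u_i=(Pe_i,\varepsilon Qe_i),\qquad v_i=(0,\varepsilon Qe_i).$$

The matrices with these rows are $Z=[P,\ \varepsilon Q]$ and $F=[0,\ \varepsilon Q]$. They form a constant solution of (15).

If $a$ has at most $k$ nonzero entries, then in the ordinary Euclidean norm

$$|a^\top Ha|\le2^{-r}k\|a\|^2\le\tfrac12\|a\|^2 .$$

Thus $\|Pa\|^2$ and $\|Qa\|^2$ are both at least $\|a\|^2/4$, and (6) holds with $m=\varepsilon^2/4$ and $\ell=2\varepsilon$. Lemma 2 gives $\rho_k(\varepsilon^2/4,6\varepsilon)\ge1$. By Lemma 4, $N_k\ge c\kappa^2$. ∎

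## 5 Examples: showcasing the hierarchy

### 5.1 Classical multistep methods

All methods in the table have the form $z_t=z_{t-1}-\eta B(q)g_t$. The abbreviation AB$j$ denotes the $j$-step Adams–Bashforth method. The last three columns give the orders from Theorem 3.

| Method | $B(q)$ | $R(\omega)$ | $N_2$ | $N_3$ | $N_4$ and $N_\infty$ |
|---|---|---|---|---|---|
| Sim-GDA | $q$ | $-\frac12$ | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| OGDA | $2q-q^2$ | $\cos\omega-\frac12$ | $\kappa$ | $\kappa$ | $\kappa$ |
| AB2 | $\frac12(3q-q^2)$ | $-\frac12(1-\cos\omega)$ | $\kappa^{4/3}$ | $\kappa^{4/3}$ | $\kappa^{4/3}$ |
| AB3 | $\frac1{12}(23q-16q^2+5q^3)$ | $\frac1{12}(1-\cos\omega)(10\cos\omega-1)$ | $\kappa^{4/3}$ | $\kappa$ | $\kappa$ |
| AB4 | $\frac1{24}(55q-59q^2+37q^3-9q^4)$ | $\frac16(1-\cos\omega)^2(9\cos\omega+4)$ | $\kappa^{4/3}$ | $\kappa^{6/5}$ | $\kappa$ |

The first two rows recover known orders [7]. That AB3 and AB4 damp slow rotations is classical in the linear theory [21].

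In general, $R(0)=\frac12-B'(1)$. Hence $p\ge1$ exactly when the method approximates the flow $\dot z=-g^z(z)$ to at least second order. For every such method, the best pairwise exponent is $4/3$.

Methods of true complexity $\Theta(\kappa)$ exist with every index $p\ge1$. The function $(1-\cos\omega)^p\cos\omega$ has negative mean, as pairing $\omega$ with $\pi-\omega$ shows. A positive multiple of it therefore has the form $-\frac12+\sum_{j=1}^{p+1}r_j\cos j\omega$. This is the function $R$ of the method

$$z_t=z_{t-1}-\eta g_{t-1}-\eta\sum_{j=1}^{p+1}r_j(g_{t-j}-g_{t-j-1}).$$

As $k$ runs through $2,3,\dots,p+2$, its certified exponents are

$$\frac43,\quad\frac65,\quad\dots,\quad\frac{2p+2}{2p+1},\quad1 .$$

Thus each additional point can improve the certified complexity by a power of $\kappa$.

### 5.2 Alt-GDA with the reduced constraints

Alt-GDA queries $(x_t,y_t)$ and $(x_{t+1},y_t)$, where

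$$x_{t+1}=x_t-\eta\nabla_xf(x_t,y_t),\qquad y_{t+1}=y_t+\eta\nabla_yf(x_{t+1},y_t).$$

It is not of the form (3), but a slow rotation can again hide a fast oscillation.

**Theorem 6.** For Alt-GDA, $N_{\rm red}(\kappa)\ge c\kappa^{4/3}$ for large $\kappa$.

*Proof.* Let $n\ge6$, $\omega=2\pi/n$ and $\varepsilon=2\sin(\omega/2)\le1$. Take indices modulo $n$, and put

$$\xi_t=e^{\mathrm i\omega t},\qquad\chi_t=-\mathrm i\,e^{\mathrm i\omega(t+1/2)} .$$

Then $\xi_{t+1}=\xi_t-\varepsilon\chi_t$ and $\chi_{t+1}=\chi_t+\varepsilon\xi_{t+1}$.

In $\mathbb C\times\mathbb R^n$, set $x_t=(\xi_t,\varepsilon^2e_t)$ and $y_u=(\chi_u,\varepsilon^2e_u)$. To the point $(x_t,y_u)$ assign

$$g^x=\big(\varepsilon\chi_u,\ \varepsilon^2(e_t-e_{t+1})\big),\qquad g^y=\big(\varepsilon\xi_t,\ \varepsilon^2(e_{u+1}-e_u)\big),\qquad f=\varepsilon\langle\xi_t,\chi_u\rangle .$$

These data contain a periodic run of Alt-GDA with $\eta=1$.

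Compare two of these points. The $\mathbb C$-components come from a bilinear function and contribute zero to $d_{ij}$. Each index, $t$ or $u$, in which the points differ contributes:

- at least $\varepsilon^4$ to $d_{ij}$;
- an amount $A\in[\varepsilon^2,6]$ to $\|z_i-z_j\|^2$;
- at most $\varepsilon^2A+8\varepsilon^4\le9\varepsilon^2A$ to $\|g_i-g_j\|^2$.

For the point $z_*=g_*=0$, $f_*=0$, put the value $\varepsilon^4/2$ on the $\mathbb R^n$-component of each $x_t$, and the value $-\varepsilon^4/2$ on that of each $y_u$. These cancel, so the values $f$ above are unchanged. Direct computation gives

$$d_{i*}=d_{*i}=\varepsilon^4,\qquad 2\le\|z_i\|^2\le4,\qquad\|g_i\|^2\le6\varepsilon^2 .$$

Hence (2) holds with $m=\varepsilon^4/3$ and $\ell=3\varepsilon$.

Consecutive admissible values of $\varepsilon$ differ by a factor of at most two. By monotonicity, $\rho_{\rm red}(\varepsilon^4/3,6\varepsilon)\ge1$ for all small $\varepsilon$. Lemma 4 with $\nu=4$ completes the proof. ∎

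The constraints (2) imply the pairwise form of (1), so the bound applies to both weaker sets tested in [1]. No richer Lyapunov function or longer horizon can bring their exponent below $4/3$.

## 6 Conclusion

We determined the exponent that the strongest constraints on $k$ points certify for every stable multistep method, together with the true exponent. Pairwise strengthening can leave a polynomial gap even for classical methods, and no fixed number of points closes the gap for all methods. The largest possible loss is a doubling of the exponent.

The lower bounds concern constraints on the query points and the solution. They do not restrict proofs that couple many iterates through auxiliary points. Inequality (5) is obtained in that way, and it is linear in the Gram matrix, so it can be added to existing semidefinite programs.

Our classification keeps all coefficients except the step size fixed and does not identify the constants. We leave open whether every fixed method with several queries per iteration has some finite $k$ that certifies its true exponent.
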